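\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\md}{\mathcal{D}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\kl}{\mathsf{K}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf Deep regression from dependent observations with unknown error density: kernel entropy estimators and the exact minimax risk}
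\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study deep neural network regression from strongly mixing data under the minimum error entropy (MEE) principle. Kengne and Wade obtained excess risk bounds when the error density is known, which are optimal up to logarithmic factors for Gaussian errors. They left open the case of an estimated density and the question of efficiency. We first prove that MEE estimators built on a kernel estimate of the density attain the minimax rate up to a logarithmic factor, with no bias term from the bandwidth. We then determine the minimax excess risk up to a factor $1+o(1)$, over H\"older and composition H\"older classes of any smoothness and dimension. It is half the minimax quadratic risk of a Gaussian white noise model calibrated by the Fisher information of the error. One exponentially weighted MEE network attains this value without knowing the error density, the input distribution or the mixing coefficients, simultaneously over any given countable family of such classes.

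\section{Introduction}
Deep neural network (DNN) estimators attain, up to logarithmic factors, the minimax rate of nonparametric regression over classes of composition functions \cite{SH}. This property has been extended to dependent data and to various losses, see for instance \cite{KFK}, \cite{AK}, \cite{KWgen}, and \cite{KM}, \cite{KKM} for recent developments. Bounds of this kind do not separate a loss adapted to the error distribution from one that is not. The gain from a likelihood or entropy criterion lies in the constant, and the logarithms hide it.

\medskip
Let $D_n=\{Z_1,\dots,Z_n\}$ be a trajectory of a stationary process $Z_t=(X_t,Y_t)$ such that
\begin{equation}\label{model}
Y_t=h_0(X_t)+\xi_t,\qquad X_t\in\mx=[0,1]^d,\quad X_t\sim\mu .
\end{equation}
The errors $\xi_t$ are i.i.d.\ with density $f$, and $\xi_t$ is independent of $X_t$. Following Kengne and Wade \cite{KW}, we assess a predictor $h$ by its excess entropy risk
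\begin{equation}\label{excess}
\me(h)=\E\big[-\log f(Y_0-h(X_0))+\log f(Y_0-h_0(X_0))\big].
\end{equation}
For known $f$, they minimize $-n^{-1}\sum_i\log f(Y_i-h(X_i))$ over networks. This gives a non-penalized (NPDNN) and a sparse-penalized (SPDNN) estimator. Under exponential strong mixing, they bound the expected excess risk over a composition class by $(\phi_n^{\kappa/2}\vee\phi_n)(\log n)^{a}$ for all $a>6$. Here $\phi_n$ is the rate of \cite{SH}, see (\ref{phi}), and $\kappa$ is a local exponent of the risk. Their Section 6 raises two problems: to analyze the estimators in which $f$ is replaced by a kernel estimate, and to obtain optimality in the sense of efficiency, in particular from dependent data.

\medskip
The first problem concerns the criterion
\begin{equation}\label{crit}
\widetilde R_n(h)=-\frac1n\sum_{i=1}^n\log\Big(\frac1n\sum_{j=1}^nK_b\big(Y_i-h(X_i)-Y_j+h(X_j)\big)\Big),\qquad K_b=\frac1bK\Big(\frac\cdot b\Big).
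\end{equation}
We use the kernel $K(u)=\frac2\pi(1+u^2)^{-2}$. The criterion does not change when a constant is added to $h$, so its minimizer has to be recentered. With the notations of Section \ref{sec2}, set
\begin{equation}\label{kerest}
\check h\in\argmin_{h\in\mh_\sigma(L_n,N_n,B_n,F,S_n)}\big[\widetilde R_n(h)+\lambda_n\|\theta(h)\|_0\big],\qquad
\widetilde h_n=\Big[\check h+\frac1n\sum_{i=1}^n\big(Y_i-\check h(X_i)\big)\Big]_F .
\end{equation}
We write $\widetilde h_{n,NP}$ if $\lambda_n=0$ and $\widetilde h_{n,SP}$ otherwise. For the second problem, we introduce in Section \ref{sec4} an exponentially weighted MEE network (EWDNN), denoted by $\widehat h_n$.

\medskip
Our contributions are the following. The density $f$ is unknown throughout.
\begin{itemize}
\item For light-tailed errors, $\widetilde h_{n,NP}$ has expected excess risk $\mathcal O(\phi_n\log^6n)$, and $\widetilde h_{n,SP}$ satisfies an oracle inequality (Theorem \ref{thmK}). The bandwidth need not tend to zero.
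\item Under the dependence assumptions of \cite{KW}, $\widehat h_n$ has expected excess risk $\mathcal O(\phi_n\log^2n)$, also for heavy-tailed errors (Theorem \ref{thmU}).
\item Our main result removes the logarithm and identifies the constant. Assume that $\mu$ has a continuous positive density and that $\xi_t$ is independent of $X_t$ and the past jointly. Then, for a H\"older class or a nondegenerate composition class $\mg$,
\[
\sup_{h_0\in\mg}\E\,\me(\widehat h_n)\le(1+o(1))\,\frac{I_f}{2}\,\rho(nI_f,\mu)\asymp\phi_n ,
\]
where $I_f$ is the Fisher information of $f$ and $\rho(T,\mu)$ is the minimax $L_2(\mu)$ risk over $\mg$ in white noise of variance $1/T$. For every exogenous exponentially mixing input process, no estimator does better, even if it knows $f$ (Theorems \ref{thmU} and \ref{thmL}, Corollary \ref{corE}).
\end{itemize}

\medskip
The closest work on (\ref{crit}) is \cite{WZL}. It treats i.i.d.\ data, assumes that $f$ is bounded away from zero on its support, and has a term $b^2$ in its bound; \cite{KW} report that parts of that analysis have been questioned. For R\'enyi's entropy, see \cite{HFWZ}. Exact constants for integrated risks are classical over Sobolev ellipsoids \cite{Pin}, including regression with a general known likelihood \cite{Efr}, and pointwise adaptation to $f$ is studied in \cite{LX}. For other classes, the usual route to a white noise model is Le Cam equivalence \cite{BL}, \cite{GNu}, \cite{GNe}, \cite{Rei}, \cite{JMR}. These equivalence results take the error law as known and require a minimal smoothness, typically above $d/2$, without which equivalence can fail \cite{BZ}. We compare risks rather than experiments, and need no such threshold.

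\medskip
Several ideas in the proofs are borrowed. Lindeberg's method for free energies comes from \cite{Cha}, \cite{KoM}. It was used in \cite{KXZ} to show that, in rank-one matrix estimation, a channel acts only through its Fisher information. The link between relative entropy and quadratic risk is from \cite{Dun}, \cite{GSV}, \cite{Ver}. Averaging posteriors over time is the device of \cite{YB}, the choice of the prior imitates the capacity--redundancy theorem \cite{Hau}, and the sampling step is Maurey's argument. Gibbs networks for Markov data appear in \cite{AK}. The orthogonality used for (\ref{crit}) is the one behind adaptive estimation \cite{Bic}.

\medskip
Section \ref{sec2} gives the notations, the assumptions and the function classes. The kernel estimators are studied in Section \ref{sec3} and the exact risk in Section \ref{sec4}. Section \ref{sec5} contains examples, Section \ref{sec6} a discussion, and Section \ref{sec7} all the proofs.

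\section{Notations, assumptions and deep neural networks}\label{sec2}
\subsection{Notations and assumptions}
We write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$, and $\mathcal N(\mh,\delta)$ for the smallest number of sup-norm balls of radius $\delta$, centered in $\mh$, that cover $\mh$. Mutual information is denoted by $\MI(\cdot\,;\cdot)$. A constant $F>1$ is fixed, and $[y]_F=(y\wedge F)\vee(-F)$. The letters $c,C$ denote positive constants, free of $n$ and $h_0$, which may change from line to line; $\lesssim$ and $\asymp$ hide such constants.

The density $f$ is always positive and locally absolutely continuous. Set
\[
\psi=-f'/f,\qquad I_f=\E\psi(\xi_0)^2,\qquad \kl(u)=\E\log\frac{f(\xi_0)}{f(\xi_0+u)},
\]
so that $\me(h)=\int\kl(h_0-h)\,d\mu$. We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}:] The strong mixing coefficients $\alpha(j)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(Z_t,t\le0),\,B\in\sigma(Z_t,t\ge j)\}$ satisfy $\alpha(j)\le\overline\alpha e^{-\overline cj}$ for some $\overline\alpha,\overline c>0$.
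\item[\textbf{(A2)}:] The map $u\mapsto\psi(\cdot+u)$ is continuous from $\R$ to $L_2(f)$.
\item[\textbf{(A3)}:] Either (a) $f$ is symmetric, or (b) $\E\xi_0=0$ and $\E\xi_0^2<\infty$. The statistician knows which case applies.
\item[\textbf{(A4)}:] $\mu$ has a continuous positive density on $\mx$, and $\xi_t$ is independent of $(X_t,Z_{t-1},Z_{t-2},\dots)$.
\item[\textbf{(A5)}:] $|\psi(y)|\le C(1+|y|)$, $\E\xi_0=0$ and $\E e^{c|\xi_0|}<\infty$.
\end{itemize}
\textbf{(A1)} is the mixing condition of \cite{KW}. \textbf{(A3)} identifies the additive constant in $h_0$. \textbf{(A4)} is used only for the exact risk, and it allows the inputs to depend on past outputs. \textbf{(A5)} is used only for the kernel estimators. Its first part follows from assumption (A4) of \cite{KW}, applied to two-point random variables.

\begin{prop}\label{propf}
\begin{enumerate}
\item Assume that $\psi$ is locally square integrable and that, for some $a\ge0$, $|\psi(y)|\le C|y|^a$ when $|y|\ge1$ and $\E|\xi_0|^{2a}<\infty$. Then \textbf{(A2)} holds. In particular, \textbf{(A5)} implies \textbf{(A2)}.
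\item Under \textbf{(A2)}, $\kl$ is of class $C^2$, $\kl(u)>0$ for $u\ne0$, $\kl(0)=\kl'(0)=0$ and $\kl''(0)=I_f\in(0,\infty)$.
\end{enumerate}
\end{prop}

\subsection{Deep neural networks}
Let $\sigma(x)=x\vee0$. A network of depth $L$ is a map $h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$, where the $A_j$ are affine and $\sigma$ acts coordinatewise. The vector $\theta(h)$ collects the coefficients of the $A_j$. The class $\mh_\sigma(L,N,B,F,S)$ consists of the networks $\mx\to\R$ with depth at most $L$, width at most $N$, $\|\theta(h)\|_\infty\le B$, $\|h\|_\infty\le F$, and a number $\|\theta(h)\|_0\le S$ of nonzero parameters. By \cite[Proposition 1]{OK},
\begin{equation}\label{cover}
\log\mathcal N\big(\mh_\sigma(L,N,B,F,S),\delta\big)\le2L(S+1)\log\big(\delta^{-1}L(N+1)(B\vee1)\big).
\end{equation}

\begin{Def}
A class $\mg$ of functions on $\mx$, bounded by $F-1$, is admissible with exponent $p>0$ if there are $C>0$ and $\gamma\in(0,1]$ such that, for all $\delta\in(0,1/2]$:
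\begin{itemize}
\item[(G1)] $a\mg\subset\mg$ for $a\in(0,1]$, and $|g(x)-g(x')|\le C|x-x'|_\infty^\gamma$ for $g\in\mg$;
\item[(G2)] $\log\mathcal N(\mg,\delta)\le C\delta^{-p}$;
\item[(G3)] each $g\in\mg$ is within sup-distance $\delta$ of $\mh_\sigma\big(C\log\frac1\delta,\,C\delta^{-p},\,\delta^{-C},\,F,\,C\delta^{-p}\log\frac1\delta\big)$.
\end{itemize}
The associated rate is
\begin{equation}\label{phi}
\phi_n=n^{-2/(2+p)},\qquad\text{so that }\ \phi_n^{-p/2}=n\phi_n .
\end{equation}
\end{Def}

\noindent\textbf{Class of H\"older functions.} Let $k$ be the largest integer strictly below $s$. The ball $\mathcal C^s(D,A)$ consists of the functions on $D$ such that
\[
\sum_{|\boldsymbol\alpha|\le k}\|\partial^{\boldsymbol\alpha}h\|_\infty+\sum_{|\boldsymbol\alpha|=k}\sup_{x\ne x'}\frac{|\partial^{\boldsymbol\alpha}h(x)-\partial^{\boldsymbol\alpha}h(x')|}{|x-x'|_\infty^{s-k}}\le A .
\]

\noindent\textbf{Class of composition H\"older functions.} The class $\mg(q,\mathbf d,\mathbf t,\boldsymbol\beta,A)$ of \cite{SH} consists of the maps $g_q\circ\dots\circ g_0$ on $\mx$, with $g_i:[l_i,u_i]^{d_i}\to[l_{i+1},u_{i+1}]^{d_{i+1}}$, $d_0=d$, $d_{q+1}=1$ and $|l_i|,|u_i|\le A$ for $i\ge1$. Each component of $g_i$ depends on at most $t_i$ variables and lies in a $\beta_i$-H\"older ball of radius $A$. Set $\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1)$.

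\begin{prop}\label{propG}
If $A\le F-1$, then $\mg(q,\mathbf d,\mathbf t,\boldsymbol\beta,A)$ is admissible with $p=\max_it_i/\beta_i^*$, that is, $\phi_n=\max_in^{-2\beta_i^*/(2\beta_i^*+t_i)}$. In particular, $\mathcal C^s(\mx,A)$ is admissible with $\phi_n=n^{-2s/(2s+d)}$.
\end{prop}

\section{Excess risk bounds for the kernel MEE-based NPDNN and SPDNN}\label{sec3}
The next theorem puts no condition on $\mu$.

\begin{thm}\label{thmK}
Assume \textbf{(A1)}, \textbf{(A5)} and $\|h_0\|_\infty\le F$. Let $\eta\in(0,1/2)$ and $\mh_n=\mh_\sigma(L_n,N_n,B_n,F,S_n)$, where $L_n\lesssim\log n$, $N_n$ and $B_n$ grow at most polynomially, and $S_n$ is an integer in $[n^\eta,n^{1-\eta}]$. There is $b_0=b_0(f,F)\in(0,1]$ such that the following holds, uniformly in $h_0$ and in $b\in[n^{-\eta/40},b_0]$.
\begin{enumerate}
\item If $\lambda_n=0$, then
$\displaystyle\ \E\,\me(\widetilde h_{n,NP})\lesssim\inf_{h\in\mh_n}\|h-h_0\|_\mu^2+\frac{S_n\log^5n}{n}$.
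\item If $\lambda_n=(\log n)^a/n$ with $a>5$, then
$\displaystyle\ \E\,\me(\widetilde h_{n,SP})\lesssim\inf_{h\in\mh_n}\big[\|h-h_0\|_\mu^2+\lambda_n\|\theta(h)\|_0\big]+\frac{\log^5n}{n^{1-\eta}}$.
\end{enumerate}
The same bounds hold for the expected squared $L_2(\mu)$ error.
\end{thm}

Taking for $h$ the network given by (G3) with $\delta=\sqrt{\phi_n}$ yields the rates.

\begin{Corol}\label{corK}
In the setting of Theorem \ref{thmK}, let $\mg$ be admissible with $\eta<p/(2+p)<1-\eta$, and let $\mh_n$ contain the class in (G3) for $\delta=\sqrt{\phi_n}$. Then $\sup_{h_0\in\mg}\E\,\me(\widetilde h_{n,SP})\lesssim\phi_n(\log n)^{a+1}$. If $S_n\asymp n\phi_n\log n$, then $\sup_{h_0\in\mg}\E\,\me(\widetilde h_{n,NP})\lesssim\phi_n\log^6n$.
\end{Corol}

So the bounds of \cite{KW} for composition classes, with the best exponent $\kappa=2$, remain valid when $f$ is estimated. The choice $b=1/\log n$ works for every $f$ satisfying \textbf{(A5)}, once $n$ is large.

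\section{Exact excess risk for the MEE-based EWDNN}\label{sec4}
\textbf{The white noise benchmark.} Let $\nu$ be a finite measure on $\mx$. Let $W_T(u)$, for $T\ge0$ and $u\in L_2(\nu)$, be the centered Gaussian process with covariance $(T\wedge T')\int uu'd\nu$. In the white noise model with signal $h$, one observes up to time $T$ the process
\begin{equation}\label{wn}
\Y_T(u)=T\int hu\,d\nu+W_T(u).
\end{equation}
Its terminal value is a sufficient statistic. For a class $\mg$, set
\[
\rho(T,\nu)=\inf_{\widehat h}\sup_{h\in\mg}\E_h\|\widehat h-h\|_\nu^2,\qquad \rho_n=\rho(n,I_f\mu)=I_f\,\rho(nI_f,\mu).
\]
When the signal has a finitely supported law $\pi$, we denote by $\mi_\pi(T)$ its mutual information with $\Y_T$, and by $\mmse_\pi(T)$ the Bayes risk for the loss $\|\cdot\|_\nu^2$.

\medskip
\noindent\textbf{The estimator.} Fix a countable family $\mathfrak G$ of admissible classes, for instance all composition classes with rational $\boldsymbol\beta$ and rational $A\le F-1$. Put $\ell_0(y)=\sqrt{1+y^2}$. Let $\mathcal L$ be the set of functions $y\mapsto\int_0^y\chi+\ell_0(y)/j$, where $j$ is a positive integer and $\chi$ runs over a countable sup-norm dense subset of $C_c^\infty(\R)$.

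A \emph{label} is a quadruple $(\mg,\eps,\nu,\ell)$, where $\mg\in\mathfrak G$, $\eps\in\{\frac14,\frac15,\dots\}$, $\ell\in\mathcal L$, and the density of $\nu$ is a polynomial with rational coefficients, positive on $\mx$. Enumerate the labels once and for all. For $n\ge 30$ and a given label, set
\[
m=\lfloor n/\log n\rfloor,\quad n_1=n-2m,\quad n_0=\lfloor(1-\eps)n_1\rfloor,\quad T_0=(1-\eps^2)n_0,\quad T_1=(1+\eps^2)n_1,\quad M=\lceil\log^3n\rceil .
\]

\noindent\emph{Stage 1 (prior).} Let $\delta=\eps^2\sqrt{\phi_n}$. Take a minimal $\delta/2$-net of $\mg$ and replace each element by a network given by (G3) at accuracy $\delta/2$. This yields a finite set $\md$ of networks, within Hausdorff sup-distance $\delta$ of $\mg$. Let $\md_c$ be a smallest subset of $\md$ that approximates every element of $\mg$ within $2\sqrt{\phi_n}$, and let $\pi_c$ be uniform on $\md_c$. Choose
\begin{equation}\label{prior}
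\pi\ \text{ maximizing }\ \mi_\pi(T_1)-\mi_\pi(T_0)\ \text{ among the probabilities on $\md$ such that }\pi\ge\eps\pi_c .
\end{equation}

\noindent\emph{Stage 2 (entropy weights).} For $(a,v)\in n^{-1}\Z^2\cap([\frac12,2]\times[-1,1])$, let $\bar f$ be the density proportional to $e^{-a\ell(\cdot+v)}$. Define probabilities on $\md$ by
\begin{equation}\label{gibbs}
\Pi_t(h)\propto\pi(h)\exp\Big(\sum_{i=1}^t\log\bar f(Y_i-h(X_i))\Big),\qquad\overline\Pi=\frac1{n_1-n_0}\sum_{t=n_0}^{n_1-1}\Pi_t .
\end{equation}
The exponent is $-t$ times the empirical entropy of \cite{KW}, computed with the working density $\bar f$. Draw $M$ networks independently from $\overline\Pi$, average them, and add a constant $z\in n^{-1}\Z$ with $|z|\le\log n$. Each choice of a label and of $(a,v,z)$ gives one \emph{candidate} $g$. Let $S(g)$ be the number of nonzero parameters that suffices to represent every possible candidate with this label. Placing the $M$ networks in parallel shows that $S(g)\lesssim Mn\phi_n\log n$ for a fixed label.

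\smallskip
\noindent\emph{Stage 3 (selection).} Among the first $n$ labels, retain those for which $|\md|^M\le\exp(n/\log^2n)$ and every $h\in\md$ satisfies
\begin{equation}\label{modulus}
|h(x)-h(x')|\le1/\log n\quad\text{whenever }|x-x'|_\infty\le e^{-\sqrt{\log n}} .
\end{equation}
Let $\widehat g$ minimize, over the candidates with a retained label,
\[
\frac1m\sum_{t=n-m+1}^n\ell_0(Y_t-g(X_t))+\frac{e^{-\sqrt{\log n}}}{n}S(g),
\]
with $\widehat g=0$ if no label is retained. The EWDNN estimator is $\widehat h_n=[\widehat g]_F$ in case (a) of \textbf{(A3)}, and $\widehat h_n=[\widehat g+m^{-1}\sum_{t>n-m}(Y_t-\widehat g(X_t))]_F$ in case (b). It is a ReLU network, and its definition involves neither $f$, nor $\mu$, nor the mixing coefficients.

\medskip
In the next theorem $f,\mu,\overline\alpha,\overline c$ are fixed. The suprema run over $h_0\in\mg$ and over all processes that satisfy the assumptions with these quantities.

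\begin{thm}\label{thmU}
Assume \textbf{(A1)}, \textbf{(A2)}, \textbf{(A3)}, and let $\mg\in\mathfrak G$.
\begin{enumerate}
\item We have $\sup\E\big[\me(\widehat h_n)+\|\widehat h_n-h_0\|_\mu^2\big]\lesssim\phi_n\log^2n$. With probability $1-\mathcal O(n^{-2})$, the network $\widehat h_n$ has at most $n^{1+o(1)}\phi_n$ nonzero parameters.
\item If \textbf{(A4)} also holds, then $\rho_n\lesssim\phi_n$ and
\[
\sup\E\,\me(\widehat h_n)\le\frac{\rho_n}2+o(\phi_n),\qquad\sup\E\|\widehat h_n-h_0\|_\mu^2\le\frac{\rho_n}{I_f}+o(\phi_n).
\]
\end{enumerate}
\end{thm}

The lower bound holds for each input process separately.

\begin{thm}\label{thmL}
Let $\mg$ be admissible and assume \textbf{(A2)}. Let $(X_t)$ be a stationary, exponentially strongly mixing process, independent of $(\xi_t)$, whose law does not depend on $h_0$. Assume that $\mu$ has a continuous positive density. Then
\[
\inf_{\widehat h}\sup_{h_0\in\mg}\E\,\me(\widehat h)\ge\frac{\rho_n}2-o(\phi_n),\qquad\inf_{\widehat h}\sup_{h_0\in\mg}\E\|\widehat h-h_0\|_\mu^2\ge\frac{\rho_n}{I_f}-o(\phi_n).
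\]
The infima run over all estimators, possibly randomized, which may depend on $f$, $\mg$ and the law of $(X_t)$.
\end{thm}

\begin{Corol}\label{corE}
Assume \textbf{(A3)} and the conditions of Theorem \ref{thmL}. Let $\mg\in\mathfrak G$ be a H\"older ball with any $s,A>0$, or a composition class with $t_i\le\min(d_0,\dots,d_{i-1})$ for $i\ge1$ and $A$ large enough. Then $\rho_n\asymp\phi_n$ and
\[
\sup_{h_0\in\mg}\E\,\me(\widehat h_n)\ \sim\ \inf_{\widehat h}\sup_{h_0\in\mg}\E\,\me(\widehat h)\ \sim\ \frac{I_f}2\,\rho(nI_f,\mu).
\]
The same equivalences hold for the squared $L_2(\mu)$ loss, with $\rho(nI_f,\mu)$ on the right.
\end{Corol}

The restrictions on the composition class are those of the lower bound in \cite{SH}. To first order, neither the dependence nor the ignorance of $f$, $\mu$ and $\mg\in\mathfrak G$ has any cost.

\section{Examples}\label{sec5}
Consider the Subbotin density $f(u)=C_r\exp(-|u|^r/r)$. Its score $\psi(u)=\mathrm{sign}(u)|u|^{r-1}$ is locally square integrable if and only if $r>1/2$. For such $r$, \textbf{(A2)} and \textbf{(A3)} hold by Proposition \ref{propf} and symmetry, and
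\[
I_f=r^{2-2/r}\,\Gamma(2-1/r)/\Gamma(1/r).
\]
For $r\le2$, the rates stated in \cite{KW} are $n^{-rs/(rs+d)}$ on H\"older balls and $\phi_n^{r/2}$ on composition classes, up to logarithms. Corollary \ref{corE} shows that the exact orders are $n^{-2s/(2s+d)}$ and $\phi_n$ for every $r>1/2$, and that $\widehat h_n$ attains the optimal constant without knowing $r$. The better exponent simply reflects the quadratic behavior of $\kl$ at zero. Theorem \ref{thmK} applies for $1\le r\le2$.

\medskip
Student densities, including the Cauchy density, are symmetric and have a bounded score, so Section \ref{sec4} applies to them. Centered finite Gaussian mixtures, which may be skewed or multimodal, satisfy \textbf{(A2)}, \textbf{(A3)} and \textbf{(A5)}.

\medskip
The limit is explicit whenever the white noise problem has been solved. Let $d=1$, let $\mu$ be uniform, and let $\mg$ be the set of periodic functions with $\int h=0$ and $\int(h^{(s)})^2\le A^2$, where $s\ge1$ is an integer and $A\le F-1$. This class is admissible with $p=1/s$, by \cite{BS} for (G2) and \cite[Proposition 1]{Suz} for (G3). Pinsker's theorem \cite{Pin} and Theorems \ref{thmU} and \ref{thmL} show that $n^{2s/(2s+1)}$ times the minimax excess risk converges to
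\[
\frac12\,\big(I_fA^2(2s+1)\big)^{\frac1{2s+1}}\Big(\frac{s}{\pi(s+1)}\Big)^{\frac{2s}{2s+1}} .
\]

\section{Discussion}\label{sec6}
Theorem \ref{thmK} answers the first problem of \cite{KW} for light-tailed errors, a specific kernel and an $\ell_0$ penalty. We did not optimize the range of bandwidths. Theorems \ref{thmU} and \ref{thmL} address the second problem in the minimax sense: they give the efficiency bound under dependence and an entropy-based network that attains it. They do not say whether a plain minimizer of the empirical entropy attains it too.

The EWDNN estimator is a theoretical construction, and we know no efficient way to compute the prior (\ref{prior}). The terms $o(\phi_n)$ are not uniform in $f$ and $\mu$. For H\"older and composition classes, $\rho(T,\mu)$ is characterized as a Gaussian minimax risk but is not given in closed form. Errors with infinite Fisher information, such as Subbotin errors with $r\le1/2$, are not covered.

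\section{Proofs of the main results}\label{sec7}
Throughout, $n$ is large enough. We begin with three general lemmas. Recall that $|\mathrm{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\alpha(j)$ when $U$ and $V$ depend on the past and the future separated by a lag $j$.

\begin{lem}\label{lemB}
Assume \textbf{(A1)}. Let $|G|\le B$, $2\le t\le n$ and $x\ge1$. With probability at least $1-2e^{-x}$,
\[
\Big|\frac1t\sum_{i=1}^tG(Z_i)-\E G(Z_0)\Big|\le C\Big(\sqrt{\frac{\E G(Z_0)^2\,x\log n}{t}}+\frac{Bx\log^2n}{t}\Big).
\]
\end{lem}
\begin{proof}
Since $\alpha(j)\le1/4$, we have $\alpha(j)\le e^{-cj}$. By \cite[Theorem 2]{MPR}, the centered sum exceeds $y$ in absolute value with probability at most $2\exp(-cy^2/(v^2t+B^2+yB\log^2t))$, where $v^2=\sum_{j\in\Z}|\mathrm{Cov}(G(Z_0),G(Z_j))|$. Use the Cauchy--Schwarz inequality for $|j|\le C\log n$ and the covariance inequality for the other lags. This gives $v^2\le C(\log n\,\E G^2+B^2/n)$, and the claim follows.
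\end{proof}

\begin{lem}\label{lemD}
Assume \textbf{(A1)} and let $k=\lceil\log^3n\rceil$. Let $U$ be a random function on $\mx$, bounded by $C$, and determined by $(Z_i)_{1\le i\le t-k}$ and by variables independent of the process. Assume that $U$ oscillates by at most $1/n$ on cubes of side $e^{-C\log^2n}$. Then $|\E U(X_{t+1})-\E\int Ud\mu|\lesssim1/n$.
\end{lem}
\begin{proof}
Condition on the independent variables. Split $\mx$ into $e^{C\log^2n}$ such cubes $Q_j$ and choose $x_j\in Q_j$. The difference is at most $2/n+\sum_j|\mathrm{Cov}(U(x_j),1_{\{X_{t+1}\in Q_j\}})|\le2/n+Ce^{C\log^2n}\alpha(k)$.
\end{proof}

\begin{lem}\label{lemE}
Let $\langle\cdot\rangle$ denote the mean under a probability, and let $U$ be bounded. Then
\[
\big|\log\langle e^U\rangle-\langle U\rangle-\tfrac12\big(\langle U^2\rangle-\langle U\rangle^2\big)\big|\le8\langle|U|^3e^{4|U|}\rangle .
\]
\end{lem}
\begin{proof}
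Put $V=U-\langle U\rangle$ and $x=\langle e^V\rangle-1\ge0$. Taylor's formula gives $|x-\frac12\langle V^2\rangle|\le\frac16\langle|V|^3e^{|V|}\rangle$ and $x\le\frac12\langle V^2e^{|V|}\rangle$. Also $0\le x-\log(1+x)\le x^{3/2}$. By Jensen's inequality, the left side is at most $\langle\chi(|V|)\rangle$, where $\chi(t)=t^3e^{2t}$. Since $\chi$ is convex and increasing on $[0,\infty)$, this is at most $\langle\chi(2|U|)\rangle$.
\end{proof}

\subsection{Proof of Proposition \ref{propf}, and two consequences}
\textbf{1.} Let $u$ range over a bounded set. The contribution of $\{|y|>R\}$ to the $L_2(f)$ norm of $\psi(\cdot+u)$ tends to zero uniformly as $R\to\infty$. On $[-R,R]$, $f$ is bounded and translations are continuous in $L_2(dy)$. This proves the claim. The argument applies to any function with the same integrability and growth as $\psi$.

\smallskip
\noindent\textbf{2.} Let $s$ be any function such that $u\mapsto s(\cdot+u)$ is continuous into $L_2(f)$. Fubini's theorem, justified by the Cauchy--Schwarz inequality, gives
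\begin{equation}\label{ibp}
\E s(\xi_0+u)-\E s(\xi_0)=\int s(y)\big(f(y-u)-f(y)\big)dy=\int_0^u\E[s(\xi_0+v)\psi(\xi_0)]\,dv .
\end{equation}
So, if $\ell$ is a primitive of $s$, the function $V_\ell(u)=\E[\ell(\xi_0+u)-\ell(\xi_0)]$ is $C^2$, with
\begin{equation}\label{Vder}
V_\ell'(u)=\E s(\xi_0+u),\qquad V_\ell''(u)=\E[s(\xi_0+u)\psi(\xi_0)].
\end{equation}
For $\ell=-\log f$ we get $V_\ell=\kl$, $\kl'(0)=-\int f'=0$ and $\kl''(0)=I_f$. A density is neither constant nor periodic, so $I_f>0$ and $\kl(u)>0$ for $u\neq0$. \qed

\begin{lem}\label{lemW}
Assume \textbf{(A2)} and let $\eps\in(0,1)$. There are $\ell\in\mathcal L$, a number $J$ with $|J/I_f-1|\le\eps$, and points $(a_n,v_n)$ of the grid of Stage 2, such that $\ell_n=a_n\ell(\cdot+v_n)$ satisfies
\begin{gather}
\E\ell_n'(\xi_0)=\mathcal O(1/n),\qquad\E\ell_n''(\xi_0)=J+\mathcal O(1/n),\qquad\E\ell_n'(\xi_0)^2=J+\mathcal O(1/n),\label{bart}\\
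cu^2-C/n\le V_{\ell_n}(u)\le Cu^2+C/n\qquad\text{for }|u|\le2F.\label{curv}
\end{gather}
\end{lem}
\begin{proof}
Let $\|s\|_*=\sup_{|u|\le2F+1}\|s(\cdot+u)\|_{L_2(f)}$, so that $\|s\|_*\le\|s\|_\infty$. By \textbf{(A2)} and Minkowski's inequality, the mollifications of $\psi$ converge to $\psi$ in $\|\cdot\|_*$. The translates involved form a compact subset of $L_2(f)$, so $\|\psi1_{\{|\cdot|>R\}}\|_*\to0$ as $R\to\infty$. Hence $\psi$ is a $\|\cdot\|_*$-limit of functions in $C_c^\infty$, and there is a sequence in $\mathcal L$ along which $\|\ell'-\psi\|_*\to0$.

By (\ref{Vder}), $V_\ell\to\kl$ in $C^2[-2F-1,2F+1]$ along this sequence. By Proposition \ref{propf}, $V_\ell$ eventually has a unique minimizer $v$ on this interval, $v\to0$, and $V_\ell(v+u)-V_\ell(v)\ge cu^2$ for $|u|\le2F$. Set $a=V_\ell''(v)/\E\ell'(\xi_0+v)^2$ and $J=aV_\ell''(v)$. Then $a\to1$ and $J\to I_f$. The function $a\ell(\cdot+v)$ satisfies (\ref{bart}) and (\ref{curv}) without the terms in $1/n$. Fix $\ell$ far enough in the sequence and round $(a,v)$ to the grid. This changes each quantity by $\mathcal O(1/n)$, since $\ell',\ell'',\ell'''$ are bounded.
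\end{proof}

The next lemma is a version of the classical weak signal expansion of mutual information, see \cite{Rio} and its references.

\begin{lem}\label{lemS}
Assume \textbf{(A2)}. Let $U$ be centered, independent of $\xi_0$, with $|U|\le4F$. Then $\MI(U;U+\xi_0)\ge c_1\E U^2$, where $c_1>0$ depends only on $f$ and $F$. Moreover, for each $\eps>0$ there is $C_\eps$ such that
\[
\big|\MI(U;U+\xi_0)-\tfrac{I_f}2\E U^2\big|\le\eps\,\E U^2+C_\eps\E|U|^3 .
\]
\end{lem}
\begin{proof}
The mutual information is at most the mean divergence of $f(\cdot-U)$ from $f$, which is $\E\kl(U)$. The upper bound then follows from Proposition \ref{propf}.

Let $Y=U+\xi_0$, let $s$ be bounded, and let $U'$ be an independent copy of $U$. The Donsker--Varadhan inequality, applied given $Y$, yields
\[
\MI(U;Y)\ge\E[Us(Y)]-\E\log\E\big[e^{U's(Y)}\mid Y\big].
\]
First take $s=\lambda\ell_0'$ with $4F\lambda\le1$. The derivative of $u\mapsto\E\ell_0'(\xi_0+u)$ is at least $c$ on $[-4F,4F]$, so the right side is at least $(c\lambda-\lambda^2)\E U^2$. A small $\lambda$ gives the first claim.

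Next take $s=\ell'$ with $\ell\in\mathcal L$. By Taylor's formula and Lemma \ref{lemE}, the right side is at least $(\E s'(\xi_0)-\frac12\E s(\xi_0)^2)\E U^2-C\E|U|^3$. By (\ref{Vder}), the bracket equals $\frac12I_f-\frac12\|s-\psi\|_{L_2(f)}^2$. The previous proof shows that this norm can be made arbitrarily small.
\end{proof}

\subsection{Proof of Proposition \ref{propG}}
Multiplying $g_q$ by $a\in(0,1]$ preserves the class, and its elements are uniformly H\"older of order $\prod_i(\beta_i\wedge1)$. This is (G1).

By Whitney's theorem \cite[Chapter VI]{Ste}, each component of $g_i$ extends to $\R^{t_i}$ with a $\beta_i$-H\"older norm at most $CA$. On a fixed cube, such functions have $\delta$-entropy at most $C\delta^{-t_i/\beta_i}$ \cite[Theorem 2.7.1]{VW}. Let $e_i=\prod_{j>i}(\beta_j\wedge1)$. Consider two compositions with the same active variables, whose extended components at level $i$ differ by at most $\delta^{1/e_i}$ on $[-A-1,A+1]^{t_i}$. By induction, their outputs at level $i$ differ by at most $C\delta^{1/e_i}$, and $e_q=1$. Hence $\log\mathcal N(\mg,C\delta)\lesssim\sum_i\delta^{-t_i/\beta_i^*}$, which is (G2).

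Property (G3), with weights bounded by one, is the approximation bound in the proof of Theorem 1 of \cite{SH}. \qed

\subsection{Proof of Theorem \ref{thmK}}
Fix an integer $S\in[n^\eta,S_n]$, and let $\mh=\mh_\sigma(L_n,N_n,B_n,F,S)$ and $H=S\log^2n$. By (\ref{cover}), $\log\mathcal N(\mh,1/n)\lesssim H$. For $h\in\mh$, put $\Delta=h-h_0-\int(h-h_0)d\mu$, so that $|\Delta|\le4F$. We show that, with probability $1-\mathcal O(n^{-2})$, for all $h\in\mh$,
\begin{equation}\label{twosided}
\frac{c_1}4\|\Delta\|_\mu^2-C\frac{S\log^5n}n\le\widetilde R_n(h)-\widetilde R_n(h_0)\le C\|\Delta\|_\mu^2+C\frac{S\log^5n}n .
\end{equation}

\noindent\textbf{Step 1: The derivative of the criterion.}
For a probability $P$ on $\R$, write $P_b=K_b*P$ and
\[
\varphi_P(y)=-\log P_b(y)-\int\frac{K_b(y-z)}{P_b(z)}\,dP(z),\qquad s_P=\varphi_P' .
\]
On an interval $B$ of length $b$ we have $P_b\ge K(1)P(B)/b$, so $\int_BdP/P_b\le Cb$. Also $|K^{(j)}|\le C_jK$, so $K_b$ varies by a bounded factor on such an interval. Summing over intervals, we obtain for all $P$
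\begin{equation}\label{column}
\int\frac{K_b(y-z)}{P_b(z)}(1+|z|)^i\,dP(z)\le C(1+|y|)^i\quad(i=0,1),\qquad\|s_P^{(j)}\|_\infty\le C_jb^{-j-1}\quad(j\ge0).
\end{equation}
Let $\widehat P^u$ be the empirical law of the $\xi_i-u\Delta(X_i)$, and let $P^u=\E\widehat P^u$. We use the translation invariance of (\ref{crit}), differentiate $u\mapsto\widetilde R_n(h_0+u\Delta)$, and note that $K'$ is odd. This gives
\begin{equation}\label{path}
\widetilde R_n(h)-\widetilde R_n(h_0)=-\int_0^1\frac1n\sum_{i=1}^n\Delta(X_i)\,s_{\widehat P^u}\big(\xi_i-u\Delta(X_i)\big)\,du .
\end{equation}
For $s$ of at most linear growth, set
\[
\Gamma_u(s)=-\E\big[\Delta(X_0)s(\xi_0-u\Delta(X_0))\big],\qquad|s|_\circ=\sup_{|v|\le4F}\big|\E[s(\xi_0+v)\psi(\xi_0)]\big| .
\]
The variable $\Delta(X_0)$ is centered and independent of $\xi_0$. Hence (\ref{ibp}) gives
\begin{equation}\label{orth}
|\Gamma_u(s)|\le|s|_\circ\|\Delta\|_\mu^2 .
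\end{equation}
An error in the score is thus multiplied by $\|\Delta\|_\mu^2$. This is why the bandwidth produces no bias term.

\medskip
\noindent\textbf{Step 2: The population score.}
By \textbf{(A5)}, $f(y+t)\ge cf(y)$ for $|t|\le1/(1+|y|)$. With the exponential moment, it follows that $f$ and $f'$ decay exponentially. The density $f_u(y)=\E f(y+u\Delta(X_0))$ of $P^u$ is therefore bounded, Lipschitz and locally bounded below, uniformly in $(h,u)$. Moreover $|\log f_u(y)|\le C(1+y^2)$, and $\psi_u=-f_u'/f_u$ satisfies $|\psi_u(y)|\le C(1+|y|)$.

We may differentiate under the integral and integrate by parts, which gives $-\frac d{du}\int f_u\log f_u=\Gamma_u(\psi_u)$. So $\int_0^1\Gamma_u(\psi_u)du=\MI(\Delta(X_0);\xi_0-\Delta(X_0))$. By Lemma \ref{lemS} and (\ref{orth}),
\begin{equation}\label{popul}
c_1\|\Delta\|_\mu^2\le\int_0^1\Gamma_u(\psi_u)\,du\le C\|\Delta\|_\mu^2 .
\end{equation}

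Write $P=P^u$, and choose $R_0$ such that $P([-R_0,R_0])\ge1/2$ for all $(h,u)$. Then
\begin{equation}\label{lowPb}
P_b(y)\ge\tfrac12K_b(|y|+R_0)\ge cb^3(1+|y|)^{-4}.
\end{equation}
In particular, $K_b(y-z)\le2P_b(y)$ when $|z|>2|y|+R_0$. Splitting the integral $P_b'=K_b*f_u'$ at this value of $|z|$ gives $|P_b'/P_b|(y)\le C(1+|y|)$. The derivative of $f_u/P_b$ is then bounded by $C(1+|z|)f_u/P_b$. By (\ref{column}),
\begin{equation}\label{lin}
|s_P(y)|\le C(1+|y|)\qquad\text{uniformly in }b\le1,\ h,\ u .
\end{equation}
As $b\to0$, $P_b\to f_u$ uniformly. The interval bound of Step 1 shows that $\int_{|z-y|>1}K_b(y-z)\,dP/P_b\to0$. Thus $\varphi_P\to-\log f_u-1$ uniformly on compact sets, and uniformly in $(h,u)$.

Now $|s_P-\psi_u|_\circ=\sup_v|\int(s_P-\psi_u)(y)f'(y-v)dy|$. Approximate $f'$ in $L_1((1+|y|)dy)$ by a function of $C_c^1$. The error is controlled by (\ref{lin}), and the remaining term tends to zero after an integration by parts. So there is $b_0$ such that
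\begin{equation}\label{b0}
|s_{P^u}-\psi_u|_\circ\le c_1/4\qquad\text{for all }b\le b_0,\ h,\ u .
\end{equation}

\medskip
\noindent\textbf{Step 3: The empirical score.}
Choose $R=C\log n$ such that $\E[(1+|\xi_0|)^41_{\{|\xi_0|>R-4F\}}]\le n^{-3}$. With probability $1-n^{-2}$, all the $\widehat P^u$ are supported in $[-R,R]$.

The $1$-Lipschitz functions on $[-R,R]$ bounded by one have $n^{-\eta/2}$-entropy $\mathcal O(Rn^{\eta/2})=\mathcal O(H)$. Apply Lemma \ref{lemB} with $x=CH$, and a union bound over such a net and over $1/n$-nets of $\mh$ and $[0,1]$. With probability $1-\mathcal O(n^{-2})$, the bounded Lipschitz distance between $\widehat P^u$ and $P^u$ is at most $\omega=n^{-\eta/3}$ for all $(h,u)$.

On these events, drop the index $u$. We have $|\widehat P_b-P_b|\le Cb^{-2}\omega$ and $|\widehat P_b'-P_b'|\le Cb^{-3}\omega$. Both $\widehat P_b$ and $P_b$ exceed $\beta=cb^3R^{-4}$ on $[-R,R]$, so their logarithmic derivatives differ there by at most $Cb^{-3}\omega/\beta$. We pass from $\int K_b'(y-z)\,d\widehat P/\widehat P_b$ to $\int K_b'(y-z)\,dP/P_b$ in three replacements.
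\begin{itemize}
\item Replacing $\widehat P_b$ by $P_b\vee\beta$ costs at most $Cb^{-4}\omega/\beta^2$.
\item Replacing $d\widehat P$ by $dP$ costs at most $Cb^{-3}\omega/\beta$.
\item Replacing $P_b\vee\beta$ by $P_b$ costs at most $Cb^{-5}n^{-3}$, by (\ref{lowPb}).
\end{itemize}
Since $b\ge n^{-\eta/40}$, we get $\sup_{|y|\le R}|s_{\widehat P}-s_P|\le Cb^{-10}R^8\omega\to0$. Put $\bar s_u(y)=s_{\widehat P^u}([y]_R)$. By (\ref{lin}) and (\ref{b0}), for all $(h,u)$,
\begin{equation}\label{sbar}
|\bar s_u(y)|\le C(1+|y|\wedge R),\qquad|\bar s_u-\psi_u|_\circ\le c_1/2 .
\end{equation}

\medskip
\noindent\textbf{Step 4: The uniform deviation.}
Let $\mathcal S$ be the deterministic class made of the constant $1$ and of all functions $s_P([\cdot]_R)$ that satisfy the first bound in (\ref{sbar}). By (\ref{column}), its elements are $Cb^{-2}$-Lipschitz. The entropy bound for $C^j$ balls, used on intervals of length $b$, gives $\log\mathcal N(\mathcal S,1/n)\le C_j(R/b)(n/b)^{1/j}$. This is $\mathcal O(H)$ for a large fixed $j$.

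For $s\in\mathcal S$, the function $G(Z_0)=\Delta(X_0)s(\xi_0-u\Delta(X_0))$ satisfies $|G|\le C\log n$ and $\E G^2\le C\|\Delta\|_\mu^2$. Moving $(h,u,s)$ to $1/n$-nets changes $G$ by at most $C(b^{-2}+R)/n\le CH/n$. By Lemma \ref{lemB} with $x=CH$, with probability $1-\mathcal O(n^{-2})$ and for all $(h,u,s)$,
\begin{equation}\label{dev}
\Big|\frac1n\sum_{i=1}^nG(Z_i)-\E G\Big|\le C\|\Delta\|_\mu\sqrt{\frac{H\log n}n}+C\frac{H\log^3n}n .
\end{equation}
Insert (\ref{dev}) with $s=\bar s_u$ in (\ref{path}). Then replace $\Gamma_u(\bar s_u)$ by $\Gamma_u(\psi_u)$, using (\ref{orth}) and (\ref{sbar}). Together with (\ref{popul}), this proves (\ref{twosided}).

\medskip
\noindent\textbf{Step 5: The expected excess risk.}
Let $\check\Delta$ correspond to $\check h$. For part 1, apply (\ref{twosided}) with $S=S_n$ to both sides of $\widetilde R_n(\check h)\le\widetilde R_n(h)$. For part 2, intersect the events over all $S$, which leaves probability $1-\mathcal O(n^{-1})$. Use $S=\|\theta(\cdot)\|_0\vee\lceil n^\eta\rceil$ for each of the two networks, and note that $\lambda_n\ge C\log^5n/n$. In both cases $\|\check\Delta\|_\mu^2$ is bounded by a multiple of the right side in the theorem.

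Before truncation, the error of $\widetilde h_n$ equals $\check\Delta-n^{-1}\sum_i\check\Delta(X_i)+n^{-1}\sum_i\xi_i$. The square of the second term is $\mathcal O(S\log^5n/n)$, by (\ref{dev}) with $s=1$. In part 2 this is again bounded as required, because the comparison above also bounds $\lambda_n\|\theta(\check h)\|_0/2$. The third term has second moment $\mathcal O(1/n)$. Truncation reduces the error and bounds it by $2F$ on the exceptional event. Finally, $\kl(u)\le Cu^2$ for $|u|\le2F$. \qed

\subsection{Two lemmas on the white noise model}
Let $\pi$ be finitely supported, and let $m_{\pi,T}$ be the posterior mean in (\ref{wn}). For $h\in L_2(\nu)$, set
\[
\Lambda_\pi(h,T)=-\E\log\sum_g\pi(g)\exp\Big(W_T(g-h)-\frac T2\|g-h\|_\nu^2\Big).
\]
This is the Kullback--Leibler divergence of the law of $\Y_T$ under $h$ from its $\pi$-mixture. Hence $\Lambda_\pi\ge0$ and, for every $\pi'$,
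\begin{equation}\label{golden}
\mi_\pi(T)=\sum_h\pi(h)\Lambda_\pi(h,T)\le\sum_h\pi(h)\Lambda_{\pi'}(h,T).
\end{equation}
Write $\mathsf L_T(g)=\Y_T(g)-\frac T2\|g\|_\nu^2$ for the log-likelihood.

\begin{lem}\label{lemWN}
\begin{enumerate}
\item[(a)] $\partial_T\Lambda_\pi(h,T)=\frac12\E_h\|m_{\pi,T}-h\|_\nu^2$. In particular, $\mi_\pi'=\frac12\mmse_\pi$, which is nonincreasing.
\item[(b)] If $\tau\le2$ and $\|g-h\|_\nu\le C$ on the support of $\pi$, then
\[\Lambda_\pi(h,\tau)=\frac\tau2\Big\|\sum_g\pi(g)g-h\Big\|_\nu^2+\mathcal O\Big(\sum_g\pi(g)\|g-h\|_\nu^3\Big).\]
\item[(c)] The map $h\mapsto\Lambda_\pi(h,T)^{1/2}$ is $\sqrt{T/2}$-Lipschitz on $L_2(\nu)$.
\item[(d)] $\E_h\exp\big(\frac14(\mathsf L_T(g)-\mathsf L_T(g'))\big)\le\exp\big(-\frac T{16}\|g-h\|_\nu^2+\frac{3T}{16}\|g'-h\|_\nu^2\big)$.
\item[(e)] Let $\mg$ be admissible and $\eps\in(0,1]$. Some $\mg$-valued estimator $\widehat\Theta$ based on $\Y_{\eps n}$ satisfies $P_h(\|\widehat\Theta-h\|_\nu^2>C_\eps\phi_n)\le e^{-n\phi_n}$ for all $h\in\mg$. In particular, $\rho_n\lesssim\phi_n$.
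\item[(f)] Let $\mg$ be admissible and $a\ge1$. If $T'/T$ and $d\nu'/d\nu$ lie in $[1/a,a]$, then $\rho(T',\nu')\le a^3\rho(T,\nu)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The sum inside the logarithm is a positive martingale in $T$. Its stochastic logarithm has quadratic variation $\int_0^T\|m_{\pi,t}-h\|_\nu^2dt$, with a bounded integrand. Apply It\^o's formula.

(b) Apply Lemma \ref{lemE} under $\pi$ to $U(g)=W_\tau(g-h)-\frac\tau2\|g-h\|_\nu^2$, and take expectations. We have $\E\langle U\rangle=-\frac\tau2\langle\|g-h\|_\nu^2\rangle$. The expected variance is $\tau\langle\|g-h\|_\nu^2\rangle-\tau\|\langle g\rangle-h\|_\nu^2+\mathcal O(\langle\|g-h\|_\nu^4\rangle)$. The expected remainder is $\mathcal O(\langle\|g-h\|_\nu^3\rangle)$.

(c) Expanding the squares shows that $\Lambda(h)=\Lambda_\pi(h,T)$ is $\frac T2\|h\|_\nu^2$ minus a smooth convex function. So $0\le\Lambda(h+u)\le\Lambda(h)+\int u\nabla\Lambda(h)\,d\nu+\frac T2\|u\|_\nu^2$ for all $u$. Minimizing the right side gives $\|\nabla\Lambda(h)\|_\nu^2\le2T\Lambda(h)$. Therefore $\Lambda(h+u)\le(\Lambda(h)^{1/2}+\sqrt{T/2}\,\|u\|_\nu)^2$.

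(d) The difference $\mathsf L_T(g)-\mathsf L_T(g')$ is Gaussian, with mean $-\frac T2(\|g-h\|_\nu^2-\|g'-h\|_\nu^2)$ and variance at most $2T(\|g-h\|_\nu^2+\|g'-h\|_\nu^2)$.

(e) Maximize $\mathsf L_{\eps n}$ over a minimal $\sqrt{\phi_n}$-net of $\mg$. By (d), (G2) and a union bound, $P_h(\|\widehat\Theta-h\|_\nu^2>x)\le\exp(Cn\phi_n-\eps nx/16)$.

(f) Let $\Y'$ be the observation for $(T',\nu')$, and let $W''$ be an independent copy of its noise. Put $\vartheta=d(T\nu)/d(a^2T'\nu')\le1$. Then $u\mapsto a\{\Y'(\vartheta u)+W''(\sqrt{\vartheta(1-\vartheta)}\,u)\}$ is an observation for $(T,\nu)$ with signal $h/a$, which lies in $\mg$ by (G1). Estimate $h/a$, multiply by $a$, and use $\nu'\le a\nu$.
\end{proof}

\begin{lem}\label{lemLF}
Let $\md$, $\md_c$ and $\pi$ be built as in Stage 1, from any times $0\le T_0<T_1\le2n$, and assume $\nu(\mx)\le2I_f$. There is a finitely supported probability $\widetilde\pi$ on $\mg$ such that, for $n$ large enough,
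\[
\sup_{h\in\mg}2\big[\Lambda_\pi(h,T_1)-\Lambda_\pi(h,T_0)\big]\le\frac{T_1-T_0}{1-\eps}\,\mmse_{\widetilde\pi}(T_0)+C\eps^2n\phi_n ,
\]
where $C$ does not depend on $\eps$.
\end{lem}
\begin{proof}
Let $A(\pi',h)=2[\Lambda_{\pi'}(h,T_1)-\Lambda_{\pi'}(h,T_0)]$ and $A(\pi',\pi'')=\sum_h\pi''(h)A(\pi',h)$. By Lemma \ref{lemWN}(a), $A(\pi',h)$ is the risk of $m_{\pi',T}$ at $h$, integrated over $[T_0,T_1]$. It is nonnegative and continuous in $\pi'$. The posterior mean is the Bayes rule, so $A(\pi',\pi'')\ge A(\pi'',\pi'')$.

Fix $h\in\md$, and set $\pi'=(1-\eps)\delta_h+\eps\pi_c$ and $\pi_s=(1-s)\pi+s\pi'$. Since $\pi_s$ is feasible in (\ref{prior}),
\[
A(\pi,\pi)\ge A(\pi_s,\pi_s)\ge(1-s)A(\pi,\pi)+sA(\pi_s,\pi').
\]
Thus $A(\pi_s,\pi')\le A(\pi,\pi)$. Letting $s\to0$, we obtain
\begin{equation}\label{equalizer}
(1-\eps)A(\pi,h)\le A(\pi,\pi)\qquad\text{for all }h\in\md .
\end{equation}

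It remains to pass from $\md$ to $\mg$. By (G2), $\log|\md_c|\le Cn\phi_n$ with $C$ free of $\eps$. Each $h\in\md\cup\mg$ is within $3\sqrt{\phi_n}$ of some $g\in\md_c$. Keeping only this term in the sum gives, for $T\le2n$ and $n$ large,
\[
\Lambda_\pi(h,T)\le\log(|\md_c|/\eps)+\tfrac T2\|g-h\|_\nu^2\le Cn\phi_n .
\]
By Lemma \ref{lemWN}(c), moving $h$ by $\delta=\eps^2\sqrt{\phi_n}$ in sup-norm changes $\Lambda_\pi(h,T)$ by at most $C\eps^2n\phi_n$. So (\ref{equalizer}) extends to $h\in\mg$ with this error.

Let $\widetilde\pi$ be the image of $\pi$ under a map $\md\to\mg$ that moves each point by at most $\delta$. Apply (\ref{golden}), Lemma \ref{lemWN}(c) and Minkowski's inequality in both directions. This gives $|\mi_\pi(T)^{1/2}-\mi_{\widetilde\pi}(T)^{1/2}|\le C\sqrt n\,\delta$, hence $|\mi_\pi(T)-\mi_{\widetilde\pi}(T)|\le C\eps^2n\phi_n$. By Lemma \ref{lemWN}(a), $A(\pi,\pi)\le(T_1-T_0)\mmse_{\widetilde\pi}(T_0)+C\eps^2n\phi_n$.
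\end{proof}

We shall also use an interpolation inequality. Suppose that the density of $\mu$ is bounded below, and let $u$ be a difference of two elements of $\mg$. By (G1), $|u|\ge\|u\|_\infty/2$ on a cube of side $c\|u\|_\infty^{1/\gamma}$. Hence
\begin{equation}\label{interp}
\|u\|_\infty\le C\|u\|_\mu^\zeta,\qquad\zeta=2\gamma/(2\gamma+d).
\end{equation}

\subsection{Proof of Theorem \ref{thmU}}
Fix $\eps\in\{\frac14,\frac15,\dots\}$, and take $\ell$, $J$, $(a_n,v_n)$ from Lemma \ref{lemW}. Under \textbf{(A4)}, use Weierstrass' theorem to choose $\nu$ such that
\begin{equation}\label{nu}
\tau_-\nu\le J\mu\le\tau_+\nu,\qquad\tau_\pm=1\pm\eps^2 .
\end{equation}
For part 1, any $\nu$ will do. By (G1) and (G2), the label $(\mg,\eps,\nu,\ell)$ is retained for large $n$. Let $h^\circ$ be the average of the $M$ networks drawn for this label and $(a_n,v_n)$. Constants may depend on the label unless otherwise stated. Write $\Delta=\Delta_h=h-h_0$ and
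\[
r_n^2=C_0\phi_n\log^2n,\qquad\md_0=\{h\in\md:\|\Delta_h\|_\mu\le r_n\}.
\]
Choose $h_c\in\md_c$ within $2\sqrt{\phi_n}$ of $h_0$. Then $h_c\in\md_0$ and $\pi(h_c)\ge e^{-Cn\phi_n}$.

\medskip
\noindent\textbf{Step 1: Localization.}
Let $U_i(h)=\ell_n(\xi_i)-\ell_n(\xi_i-\Delta(X_i))$. Then $\Pi_t(h)\propto\pi(h)\exp(\sum_{i\le t}U_i(h))$ and $|U_i(h)|\le C|\Delta(X_i)|$. Apply Lemma \ref{lemB} with $x=\log|\md|+4\log n\lesssim n\phi_n$, and use (\ref{curv}). With probability $1-2n^{-3}$, for all $h\in\md$ and $n_0\le t\le n_1$,
\[
c\|\Delta\|_\mu^2-C\phi_n\log^2n\le-\frac1t\sum_{i\le t}U_i(h)\le C\|\Delta\|_\mu^2+C\phi_n\log^2n .
\]
Comparison with $h_c$ gives $\Pi_t(\md\setminus\md_0)\le\exp(-cnr_n^2+Cn\phi_n\log^2n)\le n^{-3}$, if $C_0$ is large. Thus
\begin{equation}\label{local}
\E\,\Pi_t(\md\setminus\md_0)\le3n^{-3},\qquad P(\text{all $M$ draws lie in }\md_0)\ge1-n^{-2}.
\end{equation}

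Steps 2 and 3 assume \textbf{(A4)}. Each $h\in\md$ is within $\delta\le r_n$ of $\mg$, so (\ref{interp}) gives $\|\Delta\|_\infty\le Cr_n^\zeta$ on $\md_0$.

\medskip
\noindent\textbf{Step 2: Exchanging observations for white noise.}
Let $W$ be the noise of (\ref{wn}) for $\nu$, independent of the data. Set
\[
\Phi(t,T)=-\E\log\sum_{h\in\md_0}\pi(h)\exp\Big(\sum_{i=1}^tU_i(h)+W_T(\Delta)-\frac T2\|\Delta\|_\nu^2\Big).
\]
Let $\langle\cdot\rangle_{t,T}$ be the mean under the random probability on $\md_0$ proportional to the summands. With $k=\lceil\log^3n\rceil$, put $e_n=kr_n^{2+\zeta}+1/n$. Note that $e_n=o(\phi_n)$, however small $\zeta$ is. We claim that, uniformly in $t$, $T$ and $\tau\le2$,
\begin{align}
\Phi(t,T+\tau)-\Phi(t,T)&=\tfrac\tau2\,\E\|\langle\Delta\rangle_{t,T}\|_\nu^2+\mathcal O(e_n),\label{incW}\\
\Phi(t+1,T)-\Phi(t,T)&=\tfrac J2\,\E\|\langle\Delta\rangle_{t,T}\|_\mu^2+\mathcal O(e_n).\label{incD}
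\end{align}
The first identity is Lemma \ref{lemWN}(b), since $W$ has independent increments.

The left side of (\ref{incD}) equals $-\E\log\langle e^{U_{t+1}}\rangle_{t,T}$. With $X=X_{t+1}$,
\[
U_{t+1}=\ell_n'(\xi_{t+1})\Delta(X)-\tfrac12\ell_n''(\xi_{t+1})\Delta(X)^2+\mathcal O(|\Delta(X)|^3).
\]
Apply Lemma \ref{lemE} and integrate out $\xi_{t+1}$, which by \textbf{(A4)} is independent of $X$ and of the weights. By (\ref{bart}), the mean term contributes $\frac J2\langle\Delta(X)^2\rangle$, and the variance term contributes $-\frac J2(\langle\Delta(X)^2\rangle-\langle\Delta(X)\rangle^2)$. The error is $\mathcal O(\langle|\Delta(X)|^3\rangle+1/n)$. Hence
\begin{equation}\label{incD2}
\Phi(t+1,T)-\Phi(t,T)=\tfrac J2\,\E\langle\Delta(X)\rangle_{t,T}^2+\mathcal O\big(r_n^\zeta\,\E\langle\Delta(X)^2\rangle_{t,T}+1/n\big).
\end{equation}

The point $X$ is not independent of the weights, so we remove the last $k$ observations. Let $t'=(t-k)_+$. The weights at $(t,T)$ and $(t',T)$ have ratio $1+\mathcal O(kr_n^\zeta)$, and $kr_n^\zeta\to0$. So, for every $x\in\mx$,
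\[
\big|\langle\Delta(x)\rangle_{t,T}^2-\langle\Delta(x)\rangle_{t',T}^2\big|\le Ckr_n^\zeta\langle\Delta(x)^2\rangle_{t',T},\qquad\langle\Delta(x)^2\rangle_{t,T}\le2\langle\Delta(x)^2\rangle_{t',T}.
\]
The networks in $\md$ have depth $\mathcal O(\log n)$, and polynomial width and weights. They are therefore $e^{C\log^2n}$-Lipschitz, and $h_0$ is H\"older. Lemma \ref{lemD} applies to $\langle\Delta(\cdot)\rangle_{t',T}^2$ and to $\langle\Delta(\cdot)^2\rangle_{t',T}$. It gives $\E\langle\Delta(X)^2\rangle_{t',T}\le r_n^2+C/n$, and then
\[
\E\langle\Delta(X)\rangle_{t,T}^2=\E\|\langle\Delta\rangle_{t',T}\|_\mu^2+\mathcal O(e_n)=\E\|\langle\Delta\rangle_{t,T}\|_\mu^2+\mathcal O(e_n).
\]
With (\ref{incD2}), this proves (\ref{incD}).

By (\ref{nu}), (\ref{incW}) and (\ref{incD}),
\[
\Phi(t,T+\tau_-)-Ce_n\le\Phi(t+1,T)\le\Phi(t,T+\tau_+)+Ce_n .
\]
Iterating gives $\Phi(n_1,0)\le\Phi(0,T_1)+Cne_n$ and $\Phi(n_0,0)\ge\Phi(0,T_0)-Cne_n$. Summing (\ref{incD}) at $T=0$, we get
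\begin{equation}\label{window}
J\sum_{t=n_0}^{n_1-1}\E\|\langle\Delta\rangle_{t,0}\|_\mu^2\le2\big[\Phi(0,T_1)-\Phi(0,T_0)\big]+o(n\phi_n).
\end{equation}

\medskip
\noindent\textbf{Step 3: The risk of $h^\circ$.}
Let $T\in\{T_0,T_1\}$. Use $\log(1+x)\le4x^{1/4}$, the subadditivity of $x^{1/4}$, and Lemma \ref{lemWN}(d):
\[
0\le\Phi(0,T)-\Lambda_\pi(h_0,T)\le\frac{4}{\pi(h_c)^{1/4}}\sum_{h\in\md\setminus\md_0}\E_{h_0}e^{(\mathsf L_T(h)-\mathsf L_T(h_c))/4}\le e^{Cn\phi_n-cnr_n^2}\to0 .
\]
So Lemma \ref{lemLF} bounds the right side of (\ref{window}). We have $n_1-n_0\ge\eps n_1$ and $T_1-T_0\le(1+2\eps)(n_1-n_0)$. Also $\mmse_{\widetilde\pi}(T_0)\le\rho(T_0,\nu)\le(1+C\eps)\rho_n$, by Lemma \ref{lemWN}(f). Since $|J/I_f-1|\le\eps$ and $\rho_n\lesssim\phi_n$,
\[
\frac1{n_1-n_0}\sum_{t=n_0}^{n_1-1}\E\|\langle\Delta\rangle_{t,0}\|_\mu^2\le\frac{\rho_n}{I_f}+C_*\eps\phi_n+o(\phi_n),
\]
where $C_*$ does not depend on $\eps$.

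The probability behind $\langle\cdot\rangle_{t,0}$ is $\Pi_t$ conditioned on $\md_0$. By (\ref{local}) and convexity, the mean of $\overline\Pi$ satisfies the same risk bound. Replacing this mean by the average of $M$ draws adds at most $(r_n^2+Cn^{-3})/M=o(\phi_n)$. Hence
\begin{equation}\label{oracle}
\E\|h^\circ-h_0\|_\mu^2\le\rho_n/I_f+C_*\eps\phi_n+o(\phi_n).
\end{equation}

\medskip
\noindent\textbf{Step 4: Selection.}
Let $z_f$ be the unique root of $z\mapsto\E\ell_0'(\xi_0-z)$. In case (a) of \textbf{(A3)}, $z_f=0$. The function $w(u)=\E[\ell_0(\xi_0-z_f-u)-\ell_0(\xi_0-z_f)]$ satisfies $w'(0)=0$, $0<w''\le1$ and $|w'''|\le C$. Therefore
\begin{equation}\label{wbounds}
c(u^2\wedge|u|)\le w(u)\le u^2/2,\qquad w(u)=\tfrac12w''(0)u^2(1+\mathcal O(|u|)).
\end{equation}
For a function $g$, put $\Delta^g=g-h_0-z_f$ and $\mathcal W(g)=\int w(\Delta^g)d\mu$. Let $\mathbb P_m$ be the empirical mean over the last $m$ observations, and let $\widehat{\mathcal W}(g)=\mathbb P_m[\ell_0(Y-g(X))-\ell_0(\xi-z_f)]$.

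Let $g$ be deterministic, with $\|g\|_\infty\le F+\log n$. The summand of $\widehat{\mathcal W}(g)$ is bounded by $|\Delta^g(X)|$, and $\|\Delta^g\|_\mu^2\le C\log n\,\mathcal W(g)$. By Lemma \ref{lemB} with $x=7\log n$, outside an event of probability $4n^{-7}$,
\begin{equation}\label{valid}
|\widehat{\mathcal W}(g)-\mathcal W(g)|\le\frac{\mathcal W(g)}{\log n}+C\frac{\log^5n}n,\qquad\Big|\mathbb P_m\Delta^g-\int\Delta^gd\mu\Big|\le C\frac{\log^3n}{\sqrt n}.
\end{equation}
Given the auxiliary randomization, a retained candidate is a function of $Z_1,\dots,Z_{n_1}$ with at most $\exp(n/\log^2n)$ values. Sum over these values and use the definition of $\alpha(m)$. The candidate violates (\ref{valid}) with probability at most $4n^{-7}+e^{n/\log^2n}\alpha(m)\le5n^{-7}$. There are at most $n^5$ candidates.

Let $\Omega$ be the event that (\ref{valid}) holds for all retained candidates and that the draws defining $h^\circ$ lie in $\md_0$. Then $P(\Omega^c)=\mathcal O(n^{-2})$. Compare $\widehat g$ with the candidate $g^\circ=h^\circ+z$, where $|z-z_f|\le1/n$. The penalty of $g^\circ$ is $o(\phi_n)$, so on $\Omega$
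\begin{equation}\label{select}
\mathcal W(\widehat g)+n^{-1}e^{-\sqrt{\log n}}S(\widehat g)\le(1+o(1))\mathcal W(g^\circ)+o(\phi_n)\le Cr_n^2 .
\end{equation}
This proves the bound on the number of parameters. Write $\widehat\Delta=\Delta^{\widehat g}$. Its oscillation is at most $4F$, so (\ref{wbounds}) and (\ref{select}) force $\|\widehat\Delta\|_\infty\le C$. They then give $\|\widehat\Delta\|_\mu^2\le Cr_n^2$.

Under \textbf{(A4)}, we also have $\|\widehat\Delta\|_\infty\le3/\log n$ on $\Omega$. Indeed, $\widehat g$ and $h_0$ satisfy (\ref{modulus}). A larger value would give $\|\widehat\Delta\|_\mu^2\ge ce^{-d\sqrt{\log n}}/\log^2n$, which exceeds $Cr_n^2$. Since $\|\Delta^{g^\circ}\|_\infty\to0$ as well, (\ref{wbounds}) and (\ref{select}) yield
\begin{equation}\label{sharpsel}
\|\widehat\Delta\|_\mu^2\le(1+o(1))\|h^\circ-h_0\|_\mu^2+o(\phi_n)\qquad\text{on }\Omega .
\end{equation}

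\medskip
\noindent\textbf{Step 5: The expected excess risk.}
Before truncation, the error of $\widehat h_n$ is $\widehat\Delta$ in case (a). In case (b) it is $\widehat\Delta-\mathbb P_m\widehat\Delta+\mathbb P_m\xi$, whose squared norm is at most
\[
\|\widehat\Delta\|_\mu^2+2\Big(\mathbb P_m\widehat\Delta-\int\widehat\Delta\,d\mu\Big)^2+2(\mathbb P_m\xi)^2 .
\]
On $\Omega$, the last two terms have expectation $\mathcal O(\log^6n/n)=o(\phi_n)$. Truncation reduces the error and bounds it by $2F$. So in both cases
\[
\E\|\widehat h_n-h_0\|_\mu^2\le\E\big[\|\widehat\Delta\|_\mu^21_\Omega\big]+o(\phi_n).
\]
Since $\kl(u)\le Cu^2$ for $|u|\le2F$, part 1 follows.

Under \textbf{(A4)}, combine the last display with (\ref{sharpsel}) and (\ref{oracle}). The estimator does not depend on $\eps$, so we may let $n\to\infty$ and then $\eps\to0$. This gives the $L_2$ bound of part 2.

Finally, $\|\widehat h_n-h_0\|_\infty\le7/\log n$ outside an event of probability $\mathcal O(\log^3n/n)=o(\phi_n)$; in case (b), apply Chebyshev's inequality to $\mathbb P_m\xi$. When this bound holds, Proposition \ref{propf} gives $\me(\widehat h_n)\le(I_f/2+o(1))\|\widehat h_n-h_0\|_\mu^2$. Otherwise $\me(\widehat h_n)\le C$. \qed

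\subsection{Proof of Theorem \ref{thmL}}
Fix $\eps\in(0,1/4]$ and let $\nu=I_f\mu$.

\medskip
\noindent\textbf{Step 1: The prior.}
Apply Lemma \ref{lemLF} with $T_0=(1+2\eps)n$ and $T_1=(1+3\eps)n$. By convexity and Lemma \ref{lemWN}(a), the average of $m_{\pi,T}$ over $[T_0,T_1]$ has maximal risk at most $\mmse_{\widetilde\pi}(T_0)/(1-\eps)+C\eps\phi_n$. This bounds $\rho(T_1,\nu)$. By Lemma \ref{lemWN}(e) and (f),
\begin{equation}\label{lfp}
\mmse_{\widetilde\pi}\big((1+2\eps)n\big)\ge\rho_n-C_*\eps\phi_n ,
\end{equation}
where $C_*$ does not depend on $\eps$.

Draw $\Theta\sim\widetilde\pi$. Given $\Theta$, generate independently the data with $h_0=\Theta$ and the process $\Y$ with signal $\Theta$. The data then satisfy \textbf{(A1)} with constants free of $\Theta$. For $T\ge\eps n$, let $\Pi_{t,T}$ be the posterior given $D_t$ and $\Y$ up to time $T$. The inputs are exogenous, so it is unchanged if we also condition on the whole input process. Let $m_{t,T}(x)$ and $V_{t,T}(x)$ be the posterior mean and variance of $\Theta(x)$. Set
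\[
\Psi(t,T)=\MI(\Theta;D_t,\Y_T),\qquad\mathsf m(t,T)=\E\int V_{t,T}\,d\nu .
\]

\noindent\textbf{Step 2: Increments of the information.}
Let $X$ be one of the inputs, or an independent point of law $\mu$. It is independent of $(\Theta,\widehat\Theta)$, where $\widehat\Theta$ is given by Lemma \ref{lemWN}(e). By that lemma and (\ref{interp}),
\begin{equation}\label{moments}
\E|\Theta-\widehat\Theta|^2(X)\lesssim\phi_n,\qquad\E|\Theta-\widehat\Theta|^3(X)\lesssim\phi_n^{1+\zeta/2}.
\end{equation}
By the conditional Jensen inequality, the same bounds hold with $m_{t,T}$ in place of $\widehat\Theta$. The estimates below are uniform in $t$ and $T\ge\eps n$.

The chain rule gives $\Psi(t,T+1)-\Psi(t,T)=\E\,\mi_{\Pi_{t,T}}(1)$. Lemma \ref{lemWN}(b) and (\ref{moments}) then yield
\begin{equation}\label{LW}
\Psi(t,T+1)-\Psi(t,T)=\tfrac12\mathsf m(t,T)+o(\phi_n).
\end{equation}
Likewise, apply Lemma \ref{lemS} conditionally to $U=(\Theta-m_{t,T})(X_{t+1})$, with an arbitrarily small parameter. We get
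\begin{equation}\label{LD}
\Psi(t+1,T)-\Psi(t,T)=\tfrac{I_f}2\E V_{t,T}(X_{t+1})+o(\phi_n)=\mathcal O(\phi_n).
\end{equation}

Let $k=\lceil\log^3n\rceil$, $t'=(t-k)_+$ and $\mathsf H^2=\sum_g(\Pi_{t,T}(g)^{1/2}-\Pi_{t',T}(g)^{1/2})^2$. The quantity $\mathsf H^2$ is at most $2$, and at most the divergence of $\Pi_{t,T}$ from $\Pi_{t',T}$. Hence $\E\mathsf H^6\le4(\Psi(t,T)-\Psi(t',T))\lesssim k\phi_n$. The Cauchy--Schwarz inequality gives
\[
(m_{t,T}-m_{t',T})^2(x)\le2\mathsf H^2\sum_g(\Pi_{t,T}+\Pi_{t',T})(g)\,(g-\widehat\Theta)^2(x).
\]
By H\"older's inequality and (\ref{moments}), for either kind of point $X$,
\[
\E V_{t',T}(X)-\E V_{t,T}(X)=\E(m_{t,T}-m_{t',T})^2(X)\lesssim(k\phi_n)^{1/3}\phi_n^{2/3+\zeta/3}=o(\phi_n).
\]
The function $V_{t',T}$ is bounded and uniformly H\"older, so Lemma \ref{lemD} applies to it given $\Theta$. It follows that $I_f\E V_{t,T}(X_{t+1})=\mathsf m(t,T)+o(\phi_n)$.

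Comparing (\ref{LW}) and (\ref{LD}), we find $\Psi(t+1,T)=\Psi(t,T+1)+o(\phi_n)$. After $n$ exchanges,
\begin{equation}\label{univ}
\Psi(n,T)=\mi_{\widetilde\pi}(n+T)+o(n\phi_n)\qquad\text{for }T\ge\eps n .
\end{equation}

\medskip
\noindent\textbf{Step 3: The Bayes risks.}
Use Lemma \ref{lemWN}(a), first conditionally on $D_n$ and then for $\widetilde\pi$. With (\ref{univ}),
\[
\frac{\eps n}2\,\mathsf m(n,\eps n)\ge\Psi(n,2\eps n)-\Psi(n,\eps n)\ge\frac{\eps n}2\,\mmse_{\widetilde\pi}\big((1+2\eps)n\big)-o(n\phi_n).
\]
By (\ref{lfp}), $\mathsf m(n,\eps n)\ge\rho_n-C_*\eps\phi_n-o(\phi_n)$.

Let $\widehat h$ be any estimator based on $D_n$. Its Bayes risk in $L_2(\mu)$ is at least $\mathsf m(n,\eps n)/I_f$. Its Bayes excess risk is $\E\kl(\Theta(X)-\widehat h(X))$, with $X$ an independent point of law $\mu$. Condition on $D_n$, $\Y$ up to time $\eps n$, $X$ and the randomization. The conditional risk is the mean divergence of $f(\cdot-\Theta(X))$ from a fixed density. It is therefore at least the conditional mutual information between $\Theta(X)$ and $\Theta(X)+\xi$, where $\xi$ is a new error. By Lemma \ref{lemS} and (\ref{moments}), the Bayes excess risk is at least $\frac12\mathsf m(n,\eps n)-o(\phi_n)$. Let $n\to\infty$ and then $\eps\to0$. \qed

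\subsection{Proof of Corollary \ref{corE}}
In view of Theorems \ref{thmU} and \ref{thmL}, it suffices to show that $\rho_n\gtrsim\phi_n$. Consider i.i.d.\ inputs of law $\mu$ and standard Gaussian errors. Under the stated conditions on the composition class, \cite[Theorem 3]{SH} bounds the minimax $L_2(\mu)$ risk below by $c\phi_n$. Theorem \ref{thmU}, applied to this model, gives $\rho(n,\mu)\ge c\phi_n-o(\phi_n)$. Lemma \ref{lemWN}(f) then gives $\rho_n\gtrsim\phi_n$.

H\"older balls are the case $q=0$. Their radius is arbitrary, because multiplying a class by $a$ turns $\rho(T,\mu)$ into $a^2\rho(a^2T,\mu)$. \qed

\end{document}
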